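\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\def\dep{\mathord{=}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eu}{\mathrm{e}}

\title{Approximate Functional Dependencies---\\The Price of a Single Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every finite set of functional dependencies has an Armstrong relation: one table that satisfies the set and refutes every dependency it does not entail. We ask whether this survives when each dependency may disregard a given fraction of the rows. It does not, even for unary dependencies, whose implication problem has a simple complete axiomatisation. We measure the failure by the \emph{Armstrong ratio}, the factor by which a single model must fall short of the worst-case errors that the premises allow. For finite sets with at most $m$ inexact premises, the worst ratio is $\Theta(m/\log m)$. For unary premises and conclusions over $n$ variables, it is $\Theta(\log n)$ if the premises are symmetric, and lies between $n^{2/9-o(1)}$ and $n^{1/3+o(1)}$ without symmetry.
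\end{abstract}

\section{Introduction}

Armstrong's axiomatisation of functional dependencies \cite{Arm} came with a second theorem: all non-consequences of a set of dependencies can be refuted in one and the same model. Such \emph{Armstrong relations} show a database designer what a specification does and does not say \cite{MR}. Their existence also means that dependencies entail a disjunction of dependencies only by entailing one of the disjuncts \cite{Fagin}. In team semantics \cite{Vaa07}, relations appear as teams and functional dependencies as dependence atoms.

Real tables tend to satisfy dependencies only up to errors. Kivinen and Mannila \cite{KM} proposed to measure the error by the fraction of rows that must be deleted, and Väänänen \cite{Vaa17} gave inference rules for the resulting approximate dependence atoms. Fröhlich, Häggblom, Hirvonen and Hirvonen \cite{FHHH} recently found a consequence that these rules miss. They also proved the rules complete for finite sets of unary atoms with rational approximations. Their counterexample team is built from distances measured from the left-hand variable of the atom to be refuted, so it changes with that variable.

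Can one team serve for all variables, and if not, how close can it come? To our knowledge this has not been asked. We show that eight variables suffice to rule out a single team, and that unary premises over $n$ variables can require nearly $n/2$ teams. We then study the factor that a single team must lose. We determine its worst-case order for arbitrary atoms, in terms of the number of inexact premises, and for symmetric unary atoms, in terms of the number of variables. For general unary atoms we prove that the loss is polynomial in the number of variables, but we do not determine the exponent. In particular, unary premises can entail nothing about any pair in a list of pairs of columns, and still force one of these pairs to be almost functional in every model.

Our tools come from metric embeddings \cite{Bou,LLR,MSS} and directed cut problems \cite{CK,BS}. The closest earlier construction is that of Chuzhoy and Khanna \cite{CK}, in which a small set of edges leaves many pairs connected. For teams we need more, since a violation involves two rows and each of them may be exempt from different premises.

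\section{Definitions}\label{sec:def}

A team $X$ is a finite nonempty set of assignments, or \emph{rows}. For tuples $x,y$ of variables with $y$ nonempty, $X\models\dep(x,y)$ if any two rows that agree on $x$ agree on $y$. We identify tuples with sets, and write $[q]=\{0,\dots,q-1\}$.

\begin{definition}[\cite{KM,Vaa17}]
The \emph{error} $e_X(x,y)$ is the least fraction of rows whose removal makes $\dep(x,y)$ true. For $p\in[0,1]$, we write $X\models\dep_p(x,y)$ if $e_X(x,y)\le p$.
\end{definition}

Throughout, $\Sigma$ is a finite set of such atoms, $V$ is its set of variables, and $p_\sigma$ is the approximation of $\sigma\in\Sigma$. The atom $\sigma$ is \emph{exact} if $p_\sigma=0$ and \emph{inexact} otherwise. A \emph{model} is a team satisfying $\Sigma$. As in \cite{FHHH}, it may use a dummy variable outside $V$ to repeat rows. For $x,y\subseteq V$, let
\[
\theta(x,y)=\sup\{e_X(x,y)\mid X\models\Sigma\}.
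\]
Thus $\Sigma\models\dep_p(x,y)$ if and only if $p\ge\theta(x,y)$.

We call a pair $(x,y)$, or an atom on it, \emph{unary} if $|x|\le1$ and $|y|=1$. This includes constancy atoms, where $x$ is empty. A set of unary atoms is \emph{symmetric} if it has no constancy atoms and contains $\dep_p(y,x)$ whenever it contains $\dep_p(x,y)$.

\begin{definition}
The \emph{Armstrong ratio} $\alpha(\Sigma)$ is the infimum of all $c\ge1$ for which some model $X$ satisfies $e_X(x,y)\ge\theta(x,y)/c$ for all pairs $(x,y)$ over $V$. Requiring this only for unary pairs gives $\alpha^1(\Sigma)\le\alpha(\Sigma)$.
\end{definition}

So $\alpha(\Sigma)=1$ says that every finite set of non-consequences over $V$ is refuted by a single model. Taking the infimum removes the trivial obstacle that no team has error exactly $1$.

A set $S\subseteq\Sigma$ \emph{cuts} $(x,y)$ if the exact versions of the atoms in $\Sigma\setminus S$ do not entail $\dep(x,y)$. Given a model $X$, fix for each $\sigma$ a set $R_\sigma$ of at most $p_\sigma|X|$ rows whose removal makes $\sigma$ hold exactly, and put $B(s)=\{\sigma\mid s\in R_\sigma\}$. By considering the team $\{s,s'\}$, we get:
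\begin{equation}\label{eq:two}
\text{if $s(x)=s'(x)$ and $s(y)\ne s'(y)$, then $B(s)\cup B(s')$ cuts $(x,y)$.}
\end{equation}
Conversely, cuts give models. Call a random set $S\subseteq\Sigma$ \emph{admissible} if $\Pr[\sigma\in S]\le p_\sigma$ for all $\sigma$.

\begin{restatable}{lem}{lemMix}\label{lem:mix}
For every admissible $S$ and every $\eta\in(0,1)$, there is a model $X$ such that $e_X(x,y)\ge(1-\eta)\Pr[S\text{ cuts }(x,y)]$ for all pairs $(x,y)$ over $V$.
\end{restatable}

A unary $\Sigma$ is a directed graph on $V\cup\{\emptyset\}$, with an edge $u\to v$ of length $p$ for each atom $\dep_p(u,v)$ and auxiliary edges $u\to\emptyset$ of length $0$. A set cuts a unary pair $(x,y)$ exactly when it meets every path from $x$ to $y$. For unary $\Sigma$ and unary pairs,
\begin{equation}\label{eq:dist}
\theta(x,y)=\min\{1,\dist(x,y)\}.
\end{equation}
For rational approximations this restates \cite[Theorem~4.1]{FHHH}. In general, `$\le$' holds because errors satisfy the triangle inequality. For `$\ge$', choose $\lambda\in[0,1)$ uniformly and apply Lemma~\ref{lem:mix} to the set of edges $u\to v$ with $\dist(x,u)\le\lambda<\dist(x,v)$. This gives one model for all $y$, so $|V|+1$ models suffice to refute any finite set of unary non-consequences.

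\section{Missing Team}

We begin with three inexact atoms that are used in series by one pair and in parallel by another. The same pattern occurs as an obstruction for directed two-commodity flows (see, e.g., \cite{DSW}).

\begin{example}\label{ex}
Let $\Sigma_0$ consist of $\dep_0(v_1,u_2)$, $\dep_0(v_2,u_3)$ and
\[
\dep_0(x,u_i),\qquad\dep_{\frac14}(u_i,v_i),\qquad\dep_0(v_i,y)\qquad(i=1,2,3).
\]
By \eqref{eq:dist}, $\theta(u_1,v_3)=\frac34$ and $\theta(x,y)=\frac14$. Take any model $X$. By \eqref{eq:two}, the rows with $B(s)=\emptyset$ satisfy $\dep(u_1,v_3)$, and those with $|B(s)|\le1$ satisfy $\dep(x,y)$. For a uniformly random row $s$, therefore,
\begin{equation}\label{eq:ex}
e_X(u_1,v_3)+e_X(x,y)\le\Pr[|B(s)|\ge1]+\Pr[|B(s)|\ge2]\le\mathbb E|B(s)|\le\tfrac34.
\end{equation}
So every model satisfies $\dep_{\frac9{16}}(u_1,v_3)$ or $\dep_{\frac3{16}}(x,y)$, although neither is entailed, and $\alpha^1(\Sigma_0)\ge\frac43$.
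\end{example}

Combining copies of the example shows that one team per variable is asymptotically optimal up to a factor of two.

\begin{restatable}{prop}{propMany}\label{prop:many}
For every $t\ge2$, there are a unary set with $2t+8\lceil\log_2t\rceil$ variables and $t$ unary non-consequences of it, no two of which fail in the same model.
\end{restatable}

\section{Unrestricted Atoms}

Exact atoms alone have Armstrong ratio $1$. The next theorem determines how fast the ratio can grow with the number of inexact ones. The number of exact atoms is unrestricted.

\begin{restatable}{thm}{thmGeneral}\label{thm:general}
If $\Sigma$ has $n\ge1$ variables and at most $m$ inexact atoms, where $m\ge2$, then
\[
\alpha(\Sigma)\le\min\{n,\ 128\,m/\ln m\}.
\]
For all large $m$, there is such a set with $n=O(m)$ and $\alpha(\Sigma)\ge\alpha^1(\Sigma)=\Omega(m/\log m)$.
\end{restatable}

For the lower bound, we arrange the same inexact atoms into groups of logarithmic size in many different ways, following \cite{CK}. Each arrangement can be attacked separately, by giving up one whole group at a time. However, a row that is exempt from few atoms keeps a majority of every group in almost every arrangement, and two majorities intersect. The upper bound shows that logarithmic groups are the worst case.

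\section{Unary Atoms}

The lower bound above uses exact atoms with long left-hand sides. For unary atoms, the answer depends on whether the dependencies have a direction.

\begin{restatable}{thm}{thmSym}\label{thm:sym}
The supremum of $\alpha^1(\Sigma)$ over symmetric sets with at most $n$ variables is $\Theta(\log n)$.
\end{restatable}

Without symmetry the loss is much larger. By \eqref{eq:dist}, small errors can be made to add up between any one pair of variables. We show that in every single model there may be a distant pair for which they hardly add up at all.

\begin{restatable}{thm}{thmUnary}\label{thm:unary}
For every $k\ge1$ and every sufficiently large integer $q$, there are a unary set $\Sigma$ with at most $q^{9k/2+5}$ variables and approximations in $\{0,q^{-k}\}$, and a set $P$ of pairs of variables, such that
\begin{enumerate}
\item[(i)] $\theta(x,y)=1$ for every $(x,y)\in P$;
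\item[(ii)] every model $X$ has $e_X(x,y)\le2^{14k}q^{-k}$ for some $(x,y)\in P$.
\end{enumerate}
\end{restatable}

The construction repeats the majority argument on $k$ scales. Its main task is to keep the paths of one arrangement from giving short cuts to another. As in \cite{CK}, we use edge labels for this and allow paths to skip layers. To keep the labels small, we adapt the threshold rule by which Bodwin and Hoppenworth \cite{BH} let paths of nearby directions share edges; see also \cite{HXX}, where a related construction gives the exponent $2/9$ for shortcut sets.

\begin{restatable}{cor}{corUnary}\label{cor}
The supremum of $\alpha^1(\Sigma)$ over unary sets with at most $n$ variables lies between $n^{2/9-o(1)}$ and $n^{1/3+o(1)}$. Over unary sets whose positive approximations are all at least $\varepsilon$, it is $\Theta(1/\varepsilon)$.
\end{restatable}

The upper bound in terms of $n$ is the directed flow-cut gap, estimated in \cite{BS}, times $O(\log n)$. Hence any lower bound on $\alpha^1$ also bounds that gap from below, up to this logarithmic factor. We do not know a converse.

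\section{Conclusion and Future Work}

We have shown that approximate dependencies lose Armstrong's single counterexample even in the unary case, where they keep a simple axiomatisation. The triangle inequality accounts for every single unary consequence of unary premises, but it does not account for the inequality \eqref{eq:ex}. For design by example, this means that every sample table may make some dependency look polynomially more reliable than the specification guarantees.

The exponent in Corollary~\ref{cor} remains open. It would also be interesting to know whether the worst unary ratio equals the directed flow-cut gap up to logarithmic factors. For unrestricted atoms, Theorem~\ref{thm:general} is tight in the number of inexact atoms but leaves a factor $\log n$ in the number of variables.

\appendix
\section{Proofs}

We use the following estimate twice. Choose $s\in X$ uniformly, and then $s'$ uniformly among the rows that agree with $s$ on $x$. The row $s'$ is also uniform in $X$. Put $f_X(x,y)=\Pr[s(y)\ne s'(y)]$. Then
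\begin{equation}\label{eq:ef}
e_X(x,y)\le f_X(x,y)\le2e_X(x,y).
\end{equation}
Indeed, if the values of $y$ have relative frequencies $a_1\ge a_2\ge\cdots$ among the rows with a given value of $x$, then $1-a_1\le1-\sum_ia_i^2\le2(1-a_1)$.

\lemMix*
\begin{proof}
By moving a little probability to the empty set, we may assume that the distribution of $S$ is rational. This preserves admissibility and can be done so that each probability keeps at least a fraction $1-\eta/2$ of its value.

Fix an integer $N\ge2/\eta$. Let $\mathcal C_S$ be the family of subsets of $V$ closed under the exact versions of the atoms in $\Sigma\setminus S$. Draw $S$, then draw $\omega\in[N]^{\mathcal C_S}$ uniformly, and form the row
\[
s(v)=\{(S,C,\omega_C)\mid C\in\mathcal C_S,\ v\notin C\}\qquad(v\in V).
\]
Repeating rows with a dummy variable gives a team $X$ with this distribution of rows.

Let $\sigma$ be an atom $\dep_p(u,v)$ of $\Sigma$. Remove the rows with $\sigma\in S$, a fraction at most $p$, and consider two remaining rows that agree on $u$. If they have the same $S$, they have the same $\omega_C$ whenever $u\not\subseteq C$. This includes every $C\in\mathcal C_S$ with $v\not\subseteq C$, so they agree on $v$. If they have different sets $S$, all variables of $u$ take the value $\emptyset$ in both rows. Then $u$, and hence $v$, lies in every member of both families, and again the rows agree on $v$. So $X\models\Sigma$.

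If $S$ cuts $(x,y)$, the closure $C\in\mathcal C_S$ of $x$ does not contain $y$. Given $S$, the number $\omega_C$ is independent of $s(x)$ and determined by $s(y)$. Hence any function of $s(x)$ equals $s(y)$ with conditional probability at most $1/N$, and the bound follows.
\end{proof}

\propMany*
\begin{proof}
Take $\lceil\log_2t\rceil$ disjoint copies of $\Sigma_0$, marked by superscripts $j$, and distinct sets $A_1,\dots,A_t$ of superscripts. For each $i$, add variables $a_i,b_i$ and the atoms
\[
\dep_{\frac12}(a_i,x^j),\ \dep_0(y^j,b_i)\quad(j\in A_i),\qquad\quad
\dep_0(a_i,u_1^j),\ \dep_0(v_3^j,b_i)\quad(j\notin A_i).
\]
A path from $a_i$ to $b_i$ visits just one copy, so $\theta(a_i,b_i)=\frac34$ and $\dep_{\frac58}(a_i,b_i)$ is not entailed. For $i\ne i'$, we may assume that there is $j\in A_i\setminus A_{i'}$. By the triangle inequality and \eqref{eq:ex}, every model has
\[
e_X(a_i,b_i)+e_X(a_{i'},b_{i'})\le\tfrac12+e_X(x^j,y^j)+e_X(u_1^j,v_3^j)\le\tfrac54.
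\]
Thus one of the two errors is at most $\frac58$.
\end{proof}

The lower bounds in Theorems~\ref{thm:general} and~\ref{thm:unary} share a lemma. For $q\ge2$, put
\[
r=2\lceil2\log_2q\rceil,\qquad U=[r]\times[2q],\qquad C_0=2^{12}.
\]
Functions $g_\rho\colon[q]\to[q]$, for $\rho\in[r]$, define \emph{groups}
\[
G_{c,j}=\{(\rho,\,j+g_\rho(c))\mid\rho\in[r]\}\subseteq U\qquad(c,j\in[q]).
\]
For a fixed $c$, the $q$ groups are disjoint. A set $B\subseteq U$ \emph{spoils} $c$ if $|B\cap G_{c,j}|\ge r/2$ for some $j$.

\begin{lem}\label{lem:groups}
The functions $g_\rho$ can be chosen so that every $B\subseteq U$ spoils at most a fraction $C_0|B|/|U|$ of the elements of $[q]$.
\end{lem}
\begin{proof}
Choose all values $g_\rho(c)$ independently and uniformly. Write $b=|B|$ and $\beta=b/|U|$. Only the case $0<\beta\le2^{-12}$ needs proof.

For fixed $c,j$, the $r$ events $(\rho,j+g_\rho(c))\in B$ are independent, and their probabilities sum to at most $b/q=2r\beta$. So at least $r/2$ of them occur with probability at most $(2r\beta)^{r/2}/(r/2)!\le(4\eu\beta)^{r/2}$. Different values of $c$ are independent, and $q^2\le2^{r/2}$. Hence $B$ spoils at least $J=\lceil4b/r\rceil$ values with probability at most
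\[
\bigl(q^2(4\eu\beta)^{r/2}\bigr)^J\le(8\eu\beta)^{Jr/2}\le(8\eu\beta)^{2b}.
\]
There are at most $(\eu/\beta)^b$ sets of size $b$, and $64\eu^3\beta<\frac13$. The union bound over all $B$ is therefore at most $\sum_{b\ge1}3^{-b}<1$. So for some choice, every such $B$ spoils fewer than $4b/r=8\beta q$ values.
\end{proof}

From now on, the $g_\rho$ are fixed as in Lemma~\ref{lem:groups}.

\thmGeneral*
\begin{proof}
For the upper bounds, we give admissible sets that do not depend on the pair and apply Lemma~\ref{lem:mix}. Let $\lambda\in(0,1]$ be uniform, and consider a pair with $\theta=\theta(x,y)>0$.

\emph{The bound $n$.} The set $S=\{\sigma\mid p_\sigma\ge\lambda\}$ is admissible. If it does not cut $(x,y)$, computing the closure of $x$ derives $\dep(x,y)$ from at most $n$ atoms with $p_\sigma<\lambda$. Removing their sets $R_\sigma$ from a model shows that $\theta<n\lambda$. So $S$ cuts $(x,y)$ with probability at least $\theta/n$.

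\emph{The bound $128m/\ln m$.} Given $\lambda$, put each $\sigma$ into $S$ independently with probability $\min\{1,(p_\sigma/(2\lambda))^2\}$. The integral of this expression over all $\lambda>0$ is $p_\sigma$, so $S$ is admissible.

Take a model with $e_X(x,y)\ge\theta/2$. Draw $s,s'$ as in \eqref{eq:ef} and condition on $s(y)\ne s'(y)$. By \eqref{eq:two}, the random set $T=B(s)\cup B(s')$ cuts $(x,y)$. It contains only inexact atoms, and $\Pr[\sigma\in T]\le4p_\sigma/\theta$. Put
\[
K=\frac{\ln m}{8},\qquad\Lambda=\frac{K\theta}{4m}.
\]
Call $\sigma$ \emph{light} if $0<p_\sigma<\Lambda$, and give it the cost $2\ln(\Lambda/p_\sigma)$. Each light atom lies in $T$ with probability at most $K/m$, so the expected number of light atoms in $T$ is at most $K$. Their expected total cost is also at most $K$, because $p\ln(\Lambda/p)\le\Lambda/\eu$. Call a value of $T$ \emph{good} if both quantities are at most $4K$. By Markov's inequality, $T$ is good with probability at least $\frac12$.

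Given fewer than $\sqrt m$ good sets, $T$ shares a light atom with one of them with probability at most $4K^2/\sqrt m<\frac12$. We can therefore choose $\lceil\sqrt m\rceil$ good sets, one after another, with no light atom in two of them. For each $\lambda\le\Lambda/2$, these sets are contained in $S$ independently, each with probability at least $\eu^{-4K}=1/\sqrt m$. A superset of a cut is a cut, so
\[
\Pr[S\text{ cuts }(x,y)]\ge\frac\Lambda2\Bigl(1-\frac1\eu\Bigr)\ge\frac{\theta\ln m}{128m}.
\]

\emph{The lower bound.} Take the largest $q$ with $|U|\le m$, so that $q=\Theta(m/\log m)$. Use variables $x$, $v_u$ for $u\in U$, and $y_c$ for $c\in[q]$. Let $\Sigma$ consist of the atoms $\dep_{1/q}(x,v_u)$, which we identify with the elements of $U$, and all atoms
\[
\dep_0(v_{u_0}\dots v_{u_{q-1}},\,y_c)\qquad\text{with }u_j\in G_{c,j}\text{ for all }j\in[q].
\]
For fixed $c$ and uniform $j$, the set $G_{c,j}$ is admissible and always cuts $(x,y_c)$. Thus $\theta(x,y_c)=1$.

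Let $X$ be a model. If neither $B(s)$ nor $B(s')$ spoils $c$, their union misses an element of every $G_{c,j}$ and does not cut $(x,y_c)$. By \eqref{eq:two}, $e_X(x,y_c)$ is at most the fraction of rows $s$ for which $B(s)$ spoils $c$. The mean of $|B(s)|/|U|$ is at most $1/q$, so Lemma~\ref{lem:groups} gives a $c$ with $e_X(x,y_c)\le C_0/q$. Hence $\alpha^1(\Sigma)\ge q/C_0$.
\end{proof}

\thmSym*
\begin{proof}
\emph{Upper bound.} By \eqref{eq:dist}, $\theta$ is a pseudometric on $V$. Bourgain's theorem, in its form for cuts \cite{Bou,LLR}, gives weights $w_T\ge0$ for $T\subseteq V$ such that the total weight $d(u,v)$ of the sets separating $u$ and $v$ satisfies $\theta/O(\log n)\le d\le\theta$. Select each $T$ independently with probability $1-\eu^{-w_T}$. Some selected set separates $u$ and $v$ with probability $1-\eu^{-d(u,v)}$, which lies between $d(u,v)/2$ and $d(u,v)$.

Let $S$ consist of the atoms whose variables are separated in this way. Then $S$ is admissible and cuts every separated pair. It also cuts every pair $(\emptyset,y)$. Now apply Lemma~\ref{lem:mix}.

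\emph{Lower bound.} We first turn any team $X$ into a random partition of $V$, using min-wise hashing \cite{Bro}. Choose a row $s$ and a linear order of $X$ uniformly and independently. Let $A_u$ be the set of rows that agree with $s$ on $u$, and put $u,v$ into the same block if $A_u$ and $A_v$ have the same first row. The probability that $u,v$ are separated is
\[
J(u,v)=\mathbb E_s\,\frac{|A_u\mathbin{\triangle}A_v|}{|A_u\cup A_v|}.
\]
The fraction is at least $|A_u\setminus A_v|/|A_u|$ and at most $|A_u\setminus A_v|/|A_u|+|A_v\setminus A_u|/|A_v|$. The mean of $|A_u\setminus A_v|/|A_u|$ is $f_X(u,v)$, so \eqref{eq:ef} gives
\begin{equation}\label{eq:J}
e_X(u,v)\le J(u,v)\le2e_X(u,v)+2e_X(v,u).
\end{equation}

There is $h>0$ such that, for all large even $n$, some $3$-regular graph on $n$ vertices has at least $h|T|(n-|T|)/n$ edges leaving every vertex set $T$ \cite{Bol}. Put $L=\lfloor\log_2n\rfloor-2$, and let $\Sigma$ contain $\dep_{1/L}(u,v)$ for each of the $3n$ ordered pairs of neighbours. At most $3\cdot2^{L-1}<n/2$ vertices are fewer than $L$ edges away from a given vertex. So at least $n^2/2$ ordered pairs have $\theta=1$.

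For a model $X$, sum the expansion inequality over the blocks of the partition and take expectations. With \eqref{eq:J}, this gives
\[
\sum_{u,v}e_X(u,v)\le\sum_{u,v}J(u,v)\le\frac nh\sum_{u,v\text{ neighbours}}J(u,v)\le\frac{12n^2}{hL}.
\]
Some pair with $\theta=1$ thus has error at most $24/(hL)$, and $\alpha^1(\Sigma)\ge hL/24$.
\end{proof}

\thmUnary*
\begin{proof}
Put $h=\lceil k/2\rceil$, $Z=3q$ and $\iota=(1,0,0)\in\mathbb Z^3$. We build a graph with edge labels in $\mathbb Z^3$. The variables will be its nodes paired with running sums of labels.

\smallskip
\emph{Step 1: penalties.} Split the digit positions of $b\in[q]^k$ into the blocks $I_1=\{1,\dots,h\}$ and $I_2=\{h+1,\dots,k\}$, with offsets $o_1=0$ and $o_2=h$. For $a\in\{1,2\}$ and $\gamma=(\gamma_0,\gamma_1,\gamma_2)\in\mathbb Z^3$, put
\[
N_a(b)=\sum_{i\in I_a}b_i\,q^{o_a+h-i},\qquad
\ell_b(\gamma)=\gamma_0+2q^{h}N_1(b)\gamma_1+2q^{2h}N_2(b)\gamma_2.
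\]
For $i\in I_a$, consider the threshold functions
\[
\varphi_{i,l}(b)=q^{o_a+h}\bigl(2N_a(b)-2l\,q^{o_a+h-i}+1\bigr)\qquad(l=1,\dots,q^{i-o_a}-1).
\]
We have $|\varphi_{i,l}(b)|\ge q^i$, and $\varphi_{i,l}(b)>0$ exactly when the base-$q$ number $b_{o_a+1}\dots b_i$ is at least $l$. So a word $w\in[q]^i$ determines the signs of these functions on all its extensions. If $b_i\ne w_i$, at least one sign at $b$ differs from that at $w$.

Put $F_i(b)=\sum_l\max\{0,\varphi_{i,l}(b)\}$ and
\[
m_w(b)=F_i(b)-\sum_{l:\ \varphi_{i,l}\text{ is positive at }w}\varphi_{i,l}(b).
\]
This is the sum of $|\varphi_{i,l}(b)|$ over those $l$ for which the signs at $b$ and $w$ differ. Consequently,
\begin{equation}\label{eq:m}
m_w(b)\ge0,\qquad m_w(b)=0\text{ if $b$ extends $w$},\qquad m_w(b)\ge q^i\text{ if }b_i\ne w_i.
\end{equation}
Each $\varphi_{i,l}(b)$ equals $2q^{o_a+h}N_a(b)$ plus an integer constant of absolute value at most $2q^{o_a+2h}$, and there are fewer than $q^{i-o_a}$ of them. Hence there is $\mu_w\in\mathbb Z^3$, independent of $b$, with
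\begin{equation}\label{eq:mu}
m_w(b)=F_i(b)+\ell_b(\mu_w),\qquad|\mu_w|\le q^iM,\qquad\text{where }M=(2q^{2h},1,q^{-h}).
\end{equation}
Bounds on vectors are meant coordinatewise.

\smallskip
\emph{Step 2: the graph.} For $0\le i\le k$, we define a graph $H_i$. For each $w\in[q]^i$, it has a source $x_w$, a sink $y_w$ and a target label $\Delta_w$. The label of a path is the sum of its edge labels.

The graph $H_0$ is one edge from its source to its sink. This edge and its later copies are called \emph{soft}. Both its label and the target label are $-\iota$.

For $i\ge1$, the graph $H_i$ consists of disjoint copies $H^{z,\rho}$ of $H_{i-1}$, for $z\in[Z]$ and $\rho\in[r]$, and new nodes $(w,z)$, for $w\in[q]^i$ and $0\le z\le Z$. Put $x_w=(w,0)$ and $y_w=(w,Z)$. Writing $w=w'c$ with $c\in[q]$ and $\tau=q^{i-1}$, let
\[
\kappa_w=2\mu_w+\Delta_{w'}+\tau\iota,\qquad\Delta_w=Z\kappa_w-q^i\iota.
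\]
For all $w$, $z\in[Z]$ and $\rho\in[r]$, add the following edges.
\[
\begin{array}{llll}
\hline
\text{type}&\text{from}&\text{to}&\text{label}\\
\hline
\text{skip}&(w,z)&(w,z+1)&\kappa_w\\
\text{entry}&(w,z)&x_{w'}\text{ in }H^{z,\rho}&\mu_w-\tau g_\rho(c)\iota\\
\text{exit}&y_{w'}\text{ in }H^{z,\rho}&(w,z+1)&\mu_w+\tau g_\rho(c)\iota\\
\hline
\end{array}
\]
A path from a source to a sink has $Z$ \emph{stages}. Each stage is a skip edge or a passage through one copy. A passage may change the word $w$.

\smallskip
\emph{Step 3: the atoms.} The labels of all source--sink paths of $H_i$, and all its target labels, are bounded in absolute value by $K_iq^{i+1}M$, where $K_0=1$ and $K_i=3(K_{i-1}+3)$. Indeed, by induction and \eqref{eq:mu}, one stage contributes at most $(K_{i-1}+3)q^iM$. The same bound holds for $\kappa_w-\tau\iota$, and $\Delta_w$ is a sum of $Z$ terms of the form $\kappa_w$ or $\kappa_w-\tau\iota$.

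Let $\Gamma$ be $\mathbb Z^3$ reduced coordinatewise modulo $3K_kq^{k+1}M$. Two of the above labels that agree in $\Gamma$ are equal. The variables of $\Sigma$ are the pairs $(v,\gamma)$, where $v$ is a node of $H_k$ and $\gamma\in\Gamma$. An edge $u\to v$ with label $\delta$ gives the atoms
\[
\dep_p\bigl((u,\gamma),(v,\gamma+\delta)\bigr)\qquad(\gamma\in\Gamma),
\]
with $p=q^{-k}$ if the edge is soft and $p=0$ otherwise. The set $P$ consists of the pairs $((x_w,\gamma),(y_w,\gamma+\Delta_w))$ for $w\in[q]^k$ and $\gamma\in\Gamma$.

We have $|\Gamma|=O_k(q^{3k+3+h})$. The number of nodes satisfies $|H_i|=3qr|H_{i-1}|+(3q+1)q^i$, so $|H_k|=O_k(q^{k+1}r^k)$. Thus there are $O_k(q^{4k+4+h}r^k)$ variables, which is at most $q^{9k/2+5}$ for large $q$.

\smallskip
\emph{Step 4: proof of (i).} Fix $b\in[q]^k$. Put $\Psi_0=0$, $D_i=2F_i(b)+\Psi_{i-1}$ and $\Psi_i=ZD_i$. We prove two claims by induction on $i$.
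\begin{enumerate}
\item[(a)] $\ell_b(\Delta_w)+\Psi_i\ge-q^i$ for all $w\in[q]^i$, with equality if $b$ extends $w$.
\item[(b)] A source--sink path of $H_i$ with label $\gamma$ and $t$ soft edges satisfies $\ell_b(\gamma)+\Psi_i\ge-t$.
\end{enumerate}
Both hold for $i=0$. For $i\ge1$, equations \eqref{eq:m} and \eqref{eq:mu} and the induction hypothesis give
\begin{equation}\label{eq:skip}
\ell_b(\kappa_w)+D_i=2m_w(b)+\bigl(\ell_b(\Delta_{w'})+\Psi_{i-1}+q^{i-1}\bigr)\ge0,
\end{equation}
with equality if $b$ extends $w$. This proves (a).

For (b), consider a passage from $(w,z)$ through $H^{z,\rho}$ to $(\tilde w,z+1)$, where $w$ and $\tilde w$ end in $c$ and $\tilde c$. Let $\delta$ be its label, and let its part inside the copy have label $\gamma'$ and $t'$ soft edges. Then
\begin{align*}
\ell_b(\delta)+D_i=\bigl[\ell_b(\gamma')+\Psi_{i-1}\bigr]
&+\bigl[m_w(b)-\tau\bigl(g_\rho(c)-g_\rho(b_i)\bigr)\bigr]\\
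&+\bigl[m_{\tilde w}(b)+\tau\bigl(g_\rho(\tilde c)-g_\rho(b_i)\bigr)\bigr].
\end{align*}
The first bracket is at least $-t'$. The second is nonnegative by \eqref{eq:m}: either $c=b_i$, or $m_w(b)\ge q^i=\tau q$. The third is nonnegative for the same reason. Summing over the $Z$ stages, with \eqref{eq:skip} for the skip edges, proves (b).

A path in the graph of $\Sigma$ between a pair in $P$ projects to a path of $H_k$ whose label equals $\Delta_w$ in $\Gamma$, and hence in $\mathbb Z^3$. Claims (a) and (b) with $b=w$ show that it has at least $q^k$ soft edges. Its length is at least $1$, so (i) follows from \eqref{eq:dist}.

\smallskip
\emph{Step 5: proof of (ii).} An \emph{$i$-link} is a triple $(H,w,\gamma)$, where $H$ is one of the copies of $H_i$ used to build $H_k$, $w\in[q]^i$ and $\gamma\in\Gamma$. It starts at the variable $(x_w,\gamma)$ and ends at $(y_w,\gamma+\Delta_w)$, with both nodes taken in $H$. The $0$-links are the inexact atoms, and the $k$-links are the pairs in $P$.

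For an $i$-link with $i\ge1$ and $w=w'c$, consider the variables
\[
v_{z,j}=\bigl((w,z),\ \gamma+z\kappa_w-j\tau\iota\bigr)\qquad(0\le z\le Z,\ 0\le j\le q).
\]
The link starts at $v_{0,0}$ and ends at $v_{Z,q}$. For $z\in[Z]$, $j\in[q]$ and $\rho\in[r]$, its \emph{child} $(z,j,\rho)$ is the $(i-1)$-link
\begin{equation}\label{eq:child}
\bigl(H^{z,\rho},\ w',\ \gamma+z\kappa_w+\mu_w-(j+g_\rho(c))\tau\iota\bigr).
\end{equation}
By the table in Step~2, exact atoms lead from $v_{z,j}$ to the start of this child, and from its end to $v_{z+1,j+1}$. The skip edges give exact atoms from $v_{z,j}$ to $v_{z+1,j}$ for all $j\le q$.

Fix a model $X$ and a row $s$. A $0$-link is \emph{damaged} for $s$ if it belongs to $B(s)$. For $i\ge1$, stage $z$ of an $i$-link is \emph{spoiled} if, for some $j$, at least $r/2$ of the children $(z,j,\rho)$ are damaged. The link is \emph{damaged} if more than $q$ of its $3q$ stages are spoiled.

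We claim that two rows for which a link is undamaged agree on its end if they agree on its start. For $i=0$, this is the choice of the sets $R_\sigma$. For $i\ge1$, there are stages $z_0<\dots<z_{q-1}$ that are spoiled for neither row. For each $j$, some child $(z_j,j,\rho)$ is damaged for neither row. By induction, agreement passes from $v_{z_j,j}$ to $v_{z_j+1,j+1}$. The skip atoms carry it across the other stages, which proves the claim.

Let $d_i(s)$ be the fraction of $i$-links damaged for $s$. To bound it for $i\ge1$, fix $H$, $w'$ and $z$, and put
\[
B_\xi=\{(\rho,t)\in U\mid(H^{z,\rho},w',\xi-t\tau\iota)\text{ is damaged for }s\}\qquad(\xi\in\Gamma).
\]
By \eqref{eq:child}, stage $z$ of $(H,w'c,\gamma)$ is spoiled exactly when $B_\xi$ spoils $c$, where $\xi=\gamma+z\kappa_{w'c}+\mu_{w'c}$. If $(c,\gamma)$ is uniform in $[q]\times\Gamma$, so is $(c,\xi)$. By Lemma~\ref{lem:groups}, the stage is spoiled with probability at most $C_0\,\mathbb E_\xi|B_\xi|/|U|$. The average of this bound over $H$, $w'$ and $z$ is $C_0d_{i-1}(s)$. A damaged link has more than a third of its stages spoiled, so
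\[
d_i(s)\le3C_0\,d_{i-1}(s).
\]

The mean of $d_0(s)$ over the rows is at most $q^{-k}$. Therefore some $k$-link is damaged for at most a fraction $(3C_0)^kq^{-k}\le2^{14k}q^{-k}$ of the rows. By the claim, removing those rows makes its end depend on its start. This proves (ii).
\end{proof}

\corUnary*
\begin{proof}
The sets of Theorem~\ref{thm:unary} have $\alpha^1\ge(q/2^{14})^k$. Taking $q=\lfloor n^{2/(9k+10)}\rfloor$ gives $\Omega_k(n^{2k/(9k+10)})$ for every $k$, and hence $n^{2/9-o(1)}$. Taking $k=1$ and $q=\lfloor1/\varepsilon\rfloor$ gives $\Omega(1/\varepsilon)$. For the matching upper bound, let $S$ be the set of all inexact atoms with probability $\varepsilon$, and empty otherwise. The set of all inexact atoms cuts every pair with $\theta>0$, so Lemma~\ref{lem:mix} gives $\alpha^1\le1/\varepsilon$.

It remains to prove the bound $n^{1/3+o(1)}$. We may assume that there is only one atom on each pair, so the graph of $\Sigma$ has no parallel edges. We use the following result \cite[Theorem~1 and Section~2.1]{BS}. There is $g=n^{1/3+o(1)}$ such that every directed graph on at most $n+1$ nodes, with nonnegative edge lengths $w_\sigma$ and costs $c_\sigma$, has an edge set of cost at most $g\sum_\sigma c_\sigma w_\sigma$ that meets every path between any pair at distance at least $1$. By linear programming duality, there is a random such set that contains each edge $\sigma$ with probability at most $gw_\sigma$. We combine scales in the standard way (cf.\ \cite{MSS}).

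For $\delta\in\{1,\frac12,\frac14,\dots\}$, let $S_\delta$ be the random set obtained from the lengths
\[
w_\sigma=\begin{cases}0&\text{if }p_\sigma\le\delta/(2n),\\ 2p_\sigma/\delta&\text{otherwise.}\end{cases}
\]
Auxiliary edges keep length $0$ and are never chosen. A simple path has at most $n$ edges, so $S_\delta$ cuts every unary pair with $\theta\ge\delta$.

Put $K=2+2g(\log_2n+2)$. Let $S=S_\delta$ with probability $\delta/K$ for each $\delta$, and $S=\emptyset$ otherwise. Only the scales $\delta<2np_\sigma$ can select $\sigma$, so
\[
\Pr[\sigma\in S]\le\frac1K\Bigl(\sum_{\delta\le p_\sigma}\delta+\sum_{p_\sigma<\delta<2np_\sigma}2gp_\sigma\Bigr)\le p_\sigma.
\]
A unary pair with $\theta>0$ has a scale $\delta\in(\theta/2,\theta]$, and is therefore cut with probability at least $\theta/(2K)$. Lemma~\ref{lem:mix} gives $\alpha^1(\Sigma)\le2K=n^{1/3+o(1)}$.
\end{proof}

\end{document}
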